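# Non-linear renewal theory at zero drift, with a second-order approximation for the log-rank test under staggered entry

Claude

*Autonomous unpublished manuscript*

**Abstract:** A renewal theorem is proved for sums with zero drift and a stationary perturbation. The summands and the perturbation are functions of an i.i.d. sequence, with all moments finite and rapidly decaying dependence, and a non-lattice condition is imposed. The theorem yields the term of order $n^{-1/2}$ in the probability of crossing a smooth one-sided boundary, even when a slowly changing quadratic perturbation is added.

The method also applies to the significance level of the log-rank test, monitored at each of $n$ deaths among $O(n)$ patients who are allocated by a fair coin. For any entry pattern that is independent of the arms and the survival times, the Brownian approximation has error $O(n^{-1/2})$ and is conservative to that order. When many patients are under observation at once, raising the boundary by half a step reduces the error to $o(n^{-1/2})$. For Poisson entry at a fixed rate and survival times with all moments finite, the correction is given by the renewal theorem.

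*AMS subject classifications:* 60K05, 60F17, 62L10, 62N03.

*Keywords and phrases:* corrected diffusion approximation, excess over the boundary, log-rank test, staggered entry.

## 1. Introduction

Many statistics of sequential analysis have the form

$$Z_k=S_k+\xi_k+\zeta_k, \tag{1}$$

where $S_k$ is a partial sum, $\xi_k$ is stationary, and $\zeta_k$ changes slowly. Lai and Siegmund [13] developed renewal theory for $S_k+\zeta_k$. Kim and Woodroofe [11] added the stationary term, which arises from staggered entry. These results require a positive drift. When applied to tests, they describe fixed alternatives and error probabilities that tend to zero.

A large trial run at a conventional level lies in a different regime. The drift is zero, and the quantity of interest is $P[\tau\le n]$, where

$$\tau=\inf\{k\ge1:Z_k>b_k\},\qquad b_k=\sqrt n\,b(k/n). \tag{2}$$

Its limit is the probability $p(b)$ that standard Brownian motion reaches the curve $b$ by time one. For a standardized non-lattice random walk and constant $b$, the corrected diffusion approximation of Siegmund [17], [18] supplies the next term:

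$$P[\tau\le n]=2[1-\Phi(b)]+\frac{2\varphi(b)}{\sqrt n}\Big(\frac{\kappa b^2}{6}-\rho\Big)+o(n^{-1/2}).$$

Here $\kappa$ is the third moment of a step and $\rho$ is the limiting mean excess, about $0.583$ for normal steps. Keener [10] treats random walks and curved boundaries, Gobet and Menozzi [7] treat Euler schemes, and Denisov, Tarasov and Wachtel [3] treat walks conditioned to stay positive. For straight boundaries there are versions for Markov random walks [1], [5] and for certain perturbed walks of inventory theory [6].

This paper obtains the second term for (1) and a smooth boundary. The steps of $S_k$ may themselves be dependent, and no Markov or regenerative structure is needed. All moments are assumed finite, and dependence must decay faster than every power.

The motivating example is the log-rank statistic. With staggered entry it is not a martingale in calendar time, because new patients join the risk sets of earlier deaths. Its Brownian limit was established by Sellke and Siegmund [16] and Slud [19], and extended in [9] and [2]. We know of no earlier determination of the next term.

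Let $Z_k$ be twice the observed minus expected number of deaths in one arm, computed at the $k$th death. Assume the null hypothesis, allocation by a fair coin, $O(n)$ patients, and entry and censoring that are independent of the arms and survival times. If the hazard is spread over many patients at once, in the sense of (14) below, then

$$P[\tau\le n]=p\Big(b+\frac1{2\sqrt n}\Big)+o(n^{-1/2}).$$

The constant is $1/2$, and it does not depend on the survival distribution or on the details of entry. For Poisson entry at a fixed rate, the model of [11], it is replaced by a renewal constant.

Three ideas are borrowed. Expanding a solution of the heat equation along the stopped process is the approach of [7] and [10]. The coupling in Theorem 1 descends from Ornstein [15], and from Lalley [14], who treated functions of i.i.d. sequences with positive drift. Comparing the log-rank statistic with a calendar-time martingale comes from [16].

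Section 2 gives the assumptions and three lemmas. The renewal theorem and the expansion are in Section 3, and the log-rank test is in Section 4. Two proofs are deferred to the Appendix.

## 2. Preliminaries

Let $W_k$, $k\in\mathbb Z$, be i.i.d. elements of a Polish space, let $\mathcal F_k=\sigma(W_j:j\le k)$, and write $E_k$ for conditional expectation given $\mathcal F_k$. For $f_k=f(W_k,W_{k-1},\ldots)$, put

$$f_k^{(m)}=E(f_k\mid W_{k-m+1},\ldots,W_k).$$

Call the sequence *regular* if $E|f_0|^q<\infty$ and $\|f_0-f_0^{(m)}\|_q=O(m^{-q})$ for every $q$. Sums and products of regular sequences are regular. So is $\sum_{j\ge1}E_k(f_{k+j}-Ef_0)$, since truncating its $j$th term at $m$ costs at most $\|f_0-f_0^{(j+m)}\|_q$.

The following *Standing Assumptions* are in force in Lemma 3 and Section 3.

* $S_k=X_1+\cdots+X_k$, where $X_k$ is regular, $EX_0=0$, and $\mathrm{Var}(S_k)/k\to1$. The sequence $\xi_k$ is regular.
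* $\zeta_k=U_k'QU_k/k+\zeta_k''$. Here $U_k$ is the $k$th partial sum of a centered regular vector sequence and $Q$ is a symmetric matrix. The term $\zeta_k''$ is adapted, and $\|\zeta''_k\|_q=O(k^{-\delta})$ for some $\delta>0$ and all $q$.
* Let $X_k'$ be computed with $W_0$ replaced by an independent copy. Then $\Theta=\sum_{k\ge0}(X_k-X_k')$ is not concentrated on $h\mathbb Z$ for any $h>0$.

If $X_k$ depends on $W_k$ alone, the last assumption is the usual non-lattice condition.

Following Gordin [8], let

$$\psi_k=\sum_{j\ge1}E_kX_{k+j},\qquad M_k=S_k+\psi_k,\qquad D_k=M_k-M_{k-1},\qquad v_k=\sum_{j\ge1}E_k(D_{k+j}^2-1).$$

Then $M_k$ is a martingale, $\psi_k$, $D_k$ and $v_k$ are regular, and

$$E_{k-1}(D_k^2+v_k)=1+v_{k-1}. \tag{3}$$

Put $\kappa_k=E_{k-1}(D_k^3+3D_kv_k)$. Its mean is $\kappa=\lim ES_n^3/n$.

An event is *negligible* if its probability is $O(n^{-q})$ for every $q$. Write $V\prec V'$ if $\{|V|>n^\epsilon V'\}$ is negligible for each $\epsilon>0$. For families this is meant uniformly, so it holds simultaneously for polynomially many members. All variables concerned have moments of at most polynomial growth in $n$. Negligible events may therefore be ignored in expectations.

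Throughout, $b$ is infinitely differentiable on $[0,1]$ and $b(0)>0$. Extend it smoothly to $[0,3]$. Let $T$ be the time at which a standard Brownian motion $B$ reaches $b$, and let $u(t,x)$ be the probability of reaching $b$ by time one from $B_t=x$. Define

$$g(t)=u_x(t,b(t)),\qquad J=E\int_0^{T\wedge1}u_{xxx}(t,B_t)\,dt,$$

with $g=0$ on $[1,\infty]$. The Appendix shows that $J$ converges absolutely and that

$$0\le g(t)\le \frac{C}{(1-t)^{1/2}},\qquad |g'(t)|\le \frac{C}{(1-t)^{3/2}},\qquad p(b+y)=p(b)-yEg(T)+O(y^2). \tag{4}$$

Lemmas 1 and 2 need only the following consequence of the Standing Assumptions.

**Condition M.** For each $n$ there are a martingale $M_k$, $k\le3n$, with increments $D_k$ and $EM_0=0$, and adapted sequences $v_k$ and $Z_k$. Relation (3) holds, $Z_k-M_k\prec1$, and $M_0$, $D_k$, $v_k$ are uniformly bounded in every $L^q$.

**Lemma 1.** *Let $M$ be a martingale satisfying (3), let $\sigma$ be a stopping time, and put $\Gamma^2=E_\sigma\max_{0\le k\le t}(D_{\sigma+k}^2+|v_{\sigma+k}|)$. Then*

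$$P\Big[\max_{k\le t}(M_{\sigma+k}-M_\sigma)\le d\,\Big|\,\mathcal F_\sigma\Big]\le\frac{9(d+\Gamma)}{\sqrt t}.$$

*Suppose also that Condition M holds, that $d\ge n^c$ for a fixed $c>0$, that $t\le d\sqrt n$, and that $\sigma+t\le3n$. Then, off a negligible event,*

$$P[\tau>\sigma+t\mid\mathcal F_\sigma]\le Cd/\sqrt t\quad\text{on }\{M_\sigma\ge b_\sigma-d\}. \tag{5}$$

*Proof.* Take $\sigma=0$ and $M_0=0$, and suppose $d'=d+\Gamma\le\sqrt t$. Let $\nu$ be the smaller of $t$ and the exit time from $[-\sqrt t,d]$. Then $EM_\nu^-=EM_\nu^+\le d'$, so the lower exit has probability at most $d'/\sqrt t$. Also

$$M_\nu^2\le2\sqrt t\,M_\nu^-+4\big(d+\max_{k\le t}|D_k|\big)^2.$$

Since $M_k^2-k+v_k$ is a martingale, $E\nu\le2\sqrt t\,d'+6d'^2$. Hence $P[\nu=t]\le8d'/\sqrt t$.

For (5), note that $\Gamma\prec1$, that $Z_k-M_k\prec1$, and that the boundary moves by at most $Cd$ in $t$ steps. □

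**Lemma 2.** *Suppose that Condition M holds and that $n^{-1}\sum_{k\le nt}\kappa_k\to\kappa t$ in probability for each $t\le1$. Then*

$$\Delta:=\sup_{t\le2}\big|P[\tau\le nt]-P[T\le t]\big|\prec n^{-1/3}. \tag{6}$$

*Fix $0<c<1/4$ and let $g_n=g\mathbf 1_{[0,1-n^{-c}]}$. Then $Eg_n(\tau/n)^{3/2}$ is bounded, and*

$$\sqrt n\,\{P[\tau\le n]-p(b)\}=\frac\kappa6J-E\big[g_n(\tau/n)(M_\tau-b_\tau)\big]+o(1). \tag{7}$$

The proof is in the Appendix. By Hölder's inequality, $g_n(\tau/n)V$ is uniformly integrable whenever $V$ is bounded in $L^4$ on $\{\tau\le n\}$.

At zero drift, the history that precedes a passage time is atypical on every time scale. The next lemma shows that it is nevertheless quickly forgotten. Let $f_k=(D_k,\xi_k,\psi_k)$. For $d$ a power of two, let $G_k(d)$ be the event that

$$\max_{-1\le m\le d^{1/4}}|f_{k+m}|\le d^{1/4},\qquad \sum_{m>d^{1/4}}\big|f_{k+m}-f^{(m)}_{k+m}\big|\le\frac1d. \tag{8}$$

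For non-random $k$, it fails with probability $O(d^{-q})$ for every $q$.

Consider finite stopping times $\sigma$ and $\mathcal F_\sigma$-measurable levels $A$, indexed by $a\to\infty$. Call the family *admissible* if, with probability $1-O(a^{-q})$ for every $q$, we have $a\le A-M_\sigma\le Ca$ and $G_\sigma(d)$ occurs for all $d\ge a/8$. Write

$$t(y)=\inf\{k>\sigma:S_k+\xi_k>A+y\}.$$

**Lemma 3.** *For an admissible family and any $q$, there are $C_q$ and $K$ with the following property. If $|y|\le a/2$ and $d\le a/8$, then with probability at least $1-C_qd^{-q}$,*

$$t(y+d)-t(y-d)\le d^K\quad\text{and}\quad G_k(d)\text{ occurs for all }t(y-d)\le k\le t(y+d).$$

*Proof.* Absorb $y$ into $A$, and suppose that $d$ is large. Let $\nu\ge\sigma$ be a stopping time, and consider the event that

$$\nu<t(-d),\qquad 3d/2\le A-M_\nu\le Cd,\qquad G_\nu(2d)\text{ occurs}. \tag{9}$$

Let $\tilde f_m$ be computed from $W_{\nu+1},\ldots,W_{\nu+m}$, preceded by an independent i.i.d. past. This is a stationary copy of $f$, and $\tilde f_m^{(j)}=f_{\nu+m}^{(j)}$ for $j\le m$. Let $F$ be the event that both of the following hold:

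* $\tilde D_1+\cdots+\tilde D_i>(C+2)d$ for some $i\le d^K$;
* at every time $0\le i\le d^K$, the copy satisfies (8) with the right sides reduced to $d^{1/4}-1$ and $1/(4d)$.

By Lemma 1 and Boole's inequality, $P(F^c)=O(d^{-q})$ if $K$ is large.

When $F$ and (9) both occur,

$$\sum_{m>(2d)^{1/4}}|f_{\nu+m}-\tilde f_m|\le\frac3{4d}.$$

Thus $S_{\nu+i}+\xi_{\nu+i}=M_\nu+\tilde D_1+\cdots+\tilde D_i+O(d^{1/2})$ for $i\le d^K$. It follows that

$$\nu+(2d)^{1/4}+1<t(-d)\le t(d)\le\nu+d^K.$$

The triangle inequality then gives $G_k(d)$ for $t(-d)\le k\le t(d)$.

For the largest $d\le a/8$, take $\nu=\sigma$. For each smaller $d$, take $\nu=t(-2d)$. The conclusion at scale $2d$ then implies (9), because $G_\nu(2d)$ bounds the last step by $O(d^{1/4})$. Summing the failure probabilities over the scales $d,2d,4d,\ldots$ completes the proof. □

## 3. Main results

The first result is the renewal theorem. Let

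$$t_a=\inf\{k\ge1:S_k+\xi_k>a\},\qquad R_a=S_{t_a}+\xi_{t_a}-a.$$

**Theorem 1.** *As $a\to\infty$, the vector $(R_a,\xi_{t_a},\psi_{t_a})$ converges in distribution, and all its moments are bounded.*

*For any admissible family, the corresponding vector at $t(0)$ has the same limiting distribution and is asymptotically independent of $\mathcal F_\sigma$. Moreover, $P[t(-\epsilon_a)\ne t(\epsilon_a)]\to0$ whenever $\epsilon_a\to0$.*

*Proof.* Taking $\sigma=0$ and $A=2a$ gives an admissible family, which will be called standard. For it, Lemma 3 bounds the tails of the vector at scales $d\le a/8$. For larger $d$, the event $F$ of that proof, applied to $f$ itself, gives the same bound and shows that the passage time is finite. This proves the assertion about moments.

Lemma 3 also shows that $t_{c+2}-t_{c-1}$ is tight as $c\to\infty$. If $t_{y-3\epsilon}\ne t_{y+3\epsilon}$, then $y$ is within $3\epsilon$ of a record value of $S_k+\xi_k$. So

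$$\int_c^{c+1}P[t_{y-3\epsilon}\ne t_{y+3\epsilon}]\,dy\le E\min\{1,6\epsilon(1+t_{c+2}-t_{c-1})\}.$$

Hence there are arbitrarily large levels $A'$ for which

$$P[t_{A'-3\epsilon}\ne t_{A'+3\epsilon}]\le\omega(\epsilon), \tag{10}$$

where $\omega(\epsilon)\to0$ as $\epsilon\to0$.

We couple a given admissible family with a standard system at such a level, and use primes for the latter. Run the two systems independently until the times $\nu=t(-y)$ and $\nu'=t'(-y)$. Then give them the same innovations for $l$ steps. The constants $y$ and $l$ are chosen below.

By Lemma 3, there is a $d_0$ such that $G_\nu(d_0)$ and $G'_{\nu'}(d_0)$ both occur with probability at least $1-\epsilon$. On this event the gap

$$x=(M_{\nu+l}-A)-(M'_{\nu'+l}-A')$$

satisfies $|x|\le Cd_0^{1/2}$, whatever $l$ and $y$ may be.

The variable $\Theta$ is integrable, symmetric and non-arithmetic. By the Chung–Fuchs theorem, a random walk with such steps visits every open interval. Choose $N$ so that, with probability greater than $1-\epsilon$, it comes within $\epsilon/4$ of every point of $[-Cd_0^{1/2},Cd_0^{1/2}]$ in $N$ steps.

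Divide the subsequent time into blocks of length $2l$. Within a block, give the two systems the same innovations, except for independent ones at position $l$. The block sums of $D^{(l)}-D'^{(l)}$ are i.i.d. and independent of $x$. Their law tends to that of $\Theta$ as $l\to\infty$, since the terms in $\psi$ telescope. Once their total is within $\epsilon/2$ of $-x$, or $N$ blocks have been used, make all further innovations equal. Each system still receives i.i.d. innovations.

It remains to bound the error from using $f^{(l)}$ in place of $f$. Put $m_1=(2N+2)l$. The error has three parts.

* By Lemma 3, $\sum_{m>l}|f_{\nu+m}-f_{\nu+m}^{(m)}|$ is small with high probability when $l$ is large.
* The sum of $|f_{\nu+m}^{(m)}-f_{\nu+m}^{(l)}|$ over $l<m\le m_1$ has mean $O(Nl^{-2})$.
* For $m>m_1$, the last $j=m-m_1+l$ innovations of the two systems agree. The sum of $|f^{(m)}_{\nu+m}-f^{(j)}_{\nu+m}|$ over these $m$ has mean $O(l^{-2})$.

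The same bounds hold for the primed system. So $l$ can be chosen such that, with probability $1-O(\epsilon)$, the quantities $M-A$, $\xi$ and $\psi$ differ between the systems by at most $2\epsilon$ in total, for all $m\ge m_1$. Finally choose $y$ so large that, with probability $1-O(\epsilon)$, neither system comes within distance one of its level in the first $m_1$ steps.

By (10), for all large $a$, with probability $1-O(\epsilon)-\omega(\epsilon)$,

$$t(-\epsilon)-\nu=t(\epsilon)-\nu=t'(0)-\nu',$$

and the two vectors at passage are within $O(\epsilon)$ of each other. Their laws are therefore Cauchy in the Prokhorov metric and have a common limit. The last assertion of the theorem also follows.

The argument is unchanged after conditioning on events of $\mathcal F_\sigma$ whose probabilities stay away from zero. This gives the asymptotic independence. □

Define

$$\rho=\lim_{a\to\infty}E(M_{t_a}-a)=\lim_{a\to\infty}E(R_a-\xi_{t_a}+\psi_{t_a}).$$

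When $X_k$ depends on $W_k$ alone, $\psi_k=0$, and $\rho$ is the zero-drift counterpart of the constant $\rho-\nu$ of [11]. Let $\Sigma=\lim\mathrm{Cov}(U_n)/n$ and $\beta=\lim E(U_nS_n)/n$, and put

$$\lambda(t)=\mathrm{tr}(Q\Sigma)+\beta'Q\beta\,\Big(\frac{b(t)^2}{t}-1\Big).$$

**Theorem 2.** *For the sequence (1) and the stopping time (2),*

$$P[\tau\le n]=p(b)+\frac1{\sqrt n}\Big\{\frac\kappa6J-E\big[g(T)(\rho-\lambda(T))\big]\Big\}+o(n^{-1/2}). \tag{11}$$

*Proof.* Lemma 2 applies, by the ergodic theorem. Write $M_\tau-b_\tau=V-\zeta_\tau$, and note that $V\prec1$ on $\{\tau\le n\}$.

Let $a=n^{1/100}$, let $\sigma$ be the first $k$ with $Z_k>b_k-2a$, and let $A=b_\sigma-\zeta_\sigma$. If no such $k\le n$ exists, then $\tau>n$, and we may set $\sigma=n$ and $A=M_n+2a$. This family is admissible, by Boole's inequality over $k\le n$.

Suppose that such a $k$ exists. Off a negligible event, $\sigma\ge n^{0.9}$, and $b_k-\zeta_k$ stays within $n^{-\gamma}$ of $A$ for $\sigma\le k\le\sigma+a^3$, for some $\gamma>0$. By (5), $\tau\le\sigma+a^3$ except with probability $O(a^{-1/2})$. Outside these exceptional events,

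$$t(-n^{-\gamma})\le\tau\le t(n^{-\gamma}),\qquad V=M_\tau-A+o(1). \tag{12}$$

By Theorem 1, $V$ converges to a law with mean $\rho$, independently of $\tau/n$. Its moments are bounded. Indeed, Lemma 3 bounds them when (12) holds, while the exceptional events have polynomially small probability and $V\prec1$.

By the invariance principle, $(\tau/n,\zeta_\tau)$ converges on $\{\tau\le n\}$ to $(T,U(T)'QU(T)/T)$, where $U$ is a Brownian motion with covariance $\Sigma$. The process $U-\beta B$ is independent of $B$, and $B_T=b(T)$. So the conditional mean of the limit given $T$ is $\lambda(T)$.

To bound the moments of $\zeta_\tau$, split according to $2^{-j-1}n<\tau\le2^{-j}n$. The variables $2^jn^{-1}\max_{k\le2^{-j}n}|U_k|^2$ are bounded in every $L^q$, and $P[\tau\le2^{-j}n]\le C2^{-j}+\Delta$. Schwarz's inequality gives the bound.

Both terms in (7) are thus uniformly integrable, and (11) follows. □

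**Corollary 1.** *If $b$ is constant, then*

$$P[\tau\le n]=2[1-\Phi(b)]+\frac{2\varphi(b)}{\sqrt n}\Big\{\Big(\frac\kappa6+\beta'Q\beta\Big)b^2+\mathrm{tr}(Q\Sigma)-\rho\Big\}+o(n^{-1/2}).$$

*Proof.* Here $u(t,x)=2\Phi((x-b)/\sqrt{1-t})$. Itô's formula for $(x-b)u_t$ gives $J=2b^2\varphi(b)$. The measure $g(t)P[T\in dt]$ has total mass $2\varphi(b)$. After it is normalized, $b^2/t-b^2$ has the $\chi_1^2$ distribution. □

## 4. Examples

**Example 1** (Exponential survival). In the model of [11], arrivals are Poisson and lifetimes $L_k$ are exponential. Suppose that the failure rate is one. The score statistic at the $k$th arrival is the number of deaths minus the total time on test. It has the form (1) with $X_k=1-L_k$, $Q=0$ and $\kappa=-2$.

The term $\xi_k$ accounts for the patients still alive. It is regular, because the chance of outliving $m$ further arrivals decays exponentially. For the same reason $\zeta_k''$, which corrects for starting with no patients, is exponentially small. So Theorem 2 applies. □

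**Example 2** (The log-rank test). There are $N$ patients with independent fair arms $\varepsilon_j=\pm1$. Their survival times are i.i.d., continuous, and independent of the arms. On the cumulative hazard scale these become standard exponential variables $L_j$.

By calendar time $t$, patient $j$ can have been followed to the point $c_j(t)\in[0,\infty]$ of that scale. The functions $c_j$ are non-random, continuous and non-decreasing, and $c_j(0)=0$. They encode entry, censoring and the survival distribution, and they may change with $n$. Random entry and censoring times that are independent of the arms and survival times are covered by conditioning.

Let $x_j(t)=\min(L_j,c_j(t))$ and $I_j(t)=\mathbf 1\{L_j\le c_j(t)\}$. Let $Y_t(s)$ be the size of the risk set $\{j:x_j(t)\ge s\}$, and let $\bar\varepsilon_t(s)$ be its mean arm. The statistic is

$$Z(t)=\sum_jI_j(t)\,[\varepsilon_j-\bar\varepsilon_t(L_j)].$$

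Put $Z_k=Z(\theta_k)$, where $\theta_k$ is the calendar time of the $k$th death, and define $\tau$ by (2). Assume, for fixed $C$ and $\delta>0$, that

$$N\le Cn,\qquad \sum_j\big(1-e^{-c_j(\infty)}\big)\ge(1+\delta)n. \tag{13}$$

The sum is the expected total number of deaths. Call the trials *crowded* if there is a $\delta\in(0,1)$ such that, for every $\epsilon>0$ and all large $n$,

$$\max_j\,[c_j(t')-c_j(t)]\le n^{-\delta} \tag{14}$$

whenever the expected numbers of deaths by $t$ and $t'$ lie in $[\epsilon n,n]$ and differ by at most one. This holds, for instance, if the hazard rate is bounded and the expected number of deaths per unit of calendar time is of order $n$ in that range.

**Theorem 3.** *(a) Uniformly over trials that satisfy (13),*

$$-C'n^{-1/2}\le P[\tau\le n]-p(b)\le o(n^{-1/2}).$$

*(b) If the trials are also crowded, then $P[\tau\le n]=p\big(b+\tfrac12n^{-1/2}\big)+o(n^{-1/2})$.*

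*(c) Suppose instead that entry is Poisson at a fixed rate, that there is no loss to follow-up, and that the survival distribution is fixed and has all moments finite. Then $P[\tau\le n]=p(b+\rho n^{-1/2})+o(n^{-1/2})$, where $\rho$ is the constant of Theorem 1 for the cycles defined in the proof.*

Some preparation is needed. Append $3n$ patients, followed one at a time until death after all other follow-up has ended. This changes $P[\tau\le n]$ negligibly and makes $3n$ deaths certain. Rescale calendar time so that $nt$ deaths are expected by time $t$. Then $\theta_k-k/n\prec n^{-1/2}$. Let

$$\mu_j(t)=I_j(t)-x_j(t),\qquad M(t)=\sum_j\varepsilon_j\mu_j(t),\qquad \zeta(t)=Z(t)-M(t).$$

In this example, $M_k=M(\theta_k)$ and $\zeta_k=\zeta(\theta_k)$, and the filtration contains all the arms and the history up to $\theta_k$.

The process $M(t)$ is a martingale whose quadratic variation is the number of deaths. So (3) holds with $v_k=0$. Let $\varepsilon_{(k)}$ be the arm of the $k$th patient to die. Then $|D_k-\varepsilon_{(k)}|$ is at most the total exposure between the two deaths, which is conditionally standard exponential. Itô's formula for the cube gives

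$$\kappa_k=E_{k-1}\big[3(D_k-\varepsilon_{(k)})+\varepsilon_{(k)}\big]=-2E_{k-1}\varepsilon_{(k)}.$$

The $\varepsilon_{(k)}$ are i.i.d. fair signs, because the order of the deaths is independent of the arms. Hence $\sum_{k\le nt}\kappa_k=O_P(\sqrt n)$, and $\kappa=0$.

The remainder $\zeta_k$ need not be tight. It is controlled by the following lemma, which is proved in the Appendix.

**Lemma 4.** *Under (13):*

*(i) $\zeta_k\prec1$ for $k\le3n$.*

*(ii) There is a $\gamma>0$ such that, with probability $1-O(n^{-\gamma})$, either $\tau>n$ or $|\zeta_k-\zeta_\tau|\le n^{-\gamma}$ for all $|k-\tau|\le\sqrt n$.*

*(iii) $E[g_n(\tau/n)\zeta_\tau]\to0$ if the constant $c$ in Lemma 2 is small enough.*

*Proof of Theorem 3.* Let $R=Z_\tau-b_\tau$. Along any sequence of trials satisfying (13), Lemmas 2 and 4 give

$$\sqrt n\,\{P[\tau\le n]-p(b)\}=-E[g_n(\tau/n)R]+o(1). \tag{15}$$

*(a)* Since $R>0$ and $g\ge0$, the upper bound follows. For the lower bound it suffices to bound the moments of $R$ on $\{\tau\le n\}$.

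Define $a$, $\sigma$ and $A$ as in the proof of Theorem 2. By (5) and Lemma 4(ii), $b_k-\zeta_k=A+o(1)$ for $\sigma\le k\le\tau$, except with polynomially small probability. The exception is harmless because $R\prec1$. Otherwise $R$ is at most $2$ plus the excess of $M$ at its first passage over $A+1$ after $\sigma$.

By Lemma 1, from within distance $j$ of that level, passage occurs in $Cj^2$ steps with probability at least $1/2$. So the expected number of visits to this zone before passage, and before time $n$, is $O(j^2)$. The excess therefore exceeds $y$ with probability at most $C\sum_jj^2e^{-y-j}$.

*(b)* By (4) and (15), it suffices to show that $R$ is asymptotically uniform on $(0,1)$ and independent of $\tau/n$. Fix $\epsilon>0$ and a continuous $h$ supported in $(2\epsilon,1-\epsilon)$.

For $\epsilon n\le k\le(1-\epsilon/2)n$, we have $\theta_k-\theta_{k-1}\prec1/n$. By (14), each patient's exposure in this interval is $\prec n^{-\delta}$, while the total exposure is $\prec1$. Hoeffding's inequality, given the lifetimes, yields

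$$D_k-\varepsilon_{(k)}\prec n^{-\delta/2}. \tag{16}$$

With Lemma 4(ii), this gives $R\le1+o_P(1)$ when $h(\tau/n)\ne0$. It remains to prove that

$$E[h(\tau/n)e^{2\pi imR}]\to0\qquad\text{for each integer }m\ne0. \tag{17}$$

Since $N=O(n)$, there is an $\eta>0$ such that, off a negligible event, at most $\epsilon n/2$ patients have $|\cos2\pi mL_j|>1-\eta$. Using the lifetimes alone, choose a set $\mathcal J$ of $\lceil\log n\rceil$ patients with $|\cos2\pi mL_j|\le1-\eta$. Take them from the first $\epsilon n$ to die, avoiding the quarter of those deaths that have the largest $L_j$.

The statistic is linear in the arms:

$$Z(t)=\sum_j\varepsilon_j[I_j(t)-\hat\Lambda_t(x_j(t))],\qquad \hat\Lambda_t(s)=\sum_{i:L_i\le s}\frac{I_i(t)}{Y_t(L_i)}.$$

Let $Z'$ be this sum with $\mathcal J$ omitted. Then $|Z-Z'|\le C\log^2n$.

For $j\in\mathcal J$ and $k\ge\epsilon n$, every risk set at time $\theta_k$ and level $s\le L_j$ has at least $\epsilon n/4$ members. Apply (22) below to the martingale $\hat\Lambda_{\theta_k}(s)-s$, conditioning on the death time as in the proof of Lemma 4. This gives $\hat\Lambda_{\theta_k}(L_j)-L_j\prec n^{-1/2}$.

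Let $\sigma'$ be the first $k$ with $Z_k'>b_k-n^{\delta/20}$. It lies between $\tau$ and the first $k$ with $Z_k>b_k-2n^{\delta/20}$. So, by (5), $0\le\tau-\sigma'\le n^{\delta/4}$ on $\{\sigma'\le n\}$, except with probability $o(1)$. By (16) and Lemma 4(ii), when $h(\tau/n)\neq0$,

$$R\equiv Z'_{\sigma'}-b_{\sigma'}+\sum_{j\in\mathcal J}\varepsilon_j(1-L_j)+o_P(1)\pmod 1.$$

Both $\sigma'$ and $Z'$ are determined by the lifetimes and the arms outside $\mathcal J$. Averaging over the arms in $\mathcal J$ produces the factor $\prod_{j\in\mathcal J}\cos(2\pi mL_j)$, which tends to zero. This proves (17).

*(c)* Off a negligible event, only the first $3n$ arrivals matter. Conditioning on their entry times shows that (15) holds.

Now let the filtration reveal each entry time and arm as it occurs. The times at which no patient is under observation divide the trial into i.i.d. cycles $W_i$. Let $X_i$ be the increment of $M$ over cycle $i$. Let $\xi_i$ be the largest value of $M$ at a death in that cycle, minus its value at the end.

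These variables have all moments. To see this, wait until everyone now present has died. The longest residual life among those who arrived meanwhile is stochastically smaller than in the stationary system. There it has all moments and vanishes with positive probability. So the length of a cycle is dominated by a geometric sum of variables with all moments, and the number of patients and their exposure have all moments too.

Also $EX_i=0$, and $X_i$ is non-lattice, because a cycle has exactly one patient with positive probability. Thus Theorem 1 applies after rescaling, with $\psi=0$ and $\rho=\lim E(X_1+\cdots+X_{t_a}-a)$.

Let $\sigma^+$ and $\tau^+$ be the ends of the cycles that contain $\sigma$ and $\tau$. Starting at $\sigma^+$ with level $A$ gives an admissible family. Put $V=R+M_{\tau^+}-M_\tau$, so that $V\prec1$. As in part (a), except with polynomially small probability, $V=M_{\tau^+}-A+o(1)$, and $\tau^+$ lies between the passage cycles for the levels $A\pm o(1)$. The argument after (12) gives $E[g_n(\tau/n)V]\to\rho Eg(T)$.

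By optional stopping, $E[g_n(\tau/n)(M_{\tau^+}-M_\tau)]=0$. Relations (15) and (4) complete the proof. □

**Remark.** If each patient is followed to death before the next one enters, the proof of (c) applies with one-patient cycles. Then $\rho$ is the limiting mean excess of a random walk with steps $\pm(1-L)$. Numerical evaluation of Siegmund's integral formula [18, Ch. X] gives about $0.75$, against $1/2$ for crowded trials. So the entry pattern, which does not affect the Brownian limit, does affect the next term.

## 5. Appendix

### Proof of Lemma 2

*Smoothing.* Fix $s\le5/2$ and $n^{-0.6}\le\eta\le1$. Let $\chi$ be smooth and non-increasing, equal to one up to $s-\eta$ and to zero from $s$ on, with $|\chi^{(j)}|\le C_j\eta^{-j}$. Let $w(t,x)$ be the expectation of $\chi(T)$ from $B_t=x$. Write

$$y=b(t)-x,\qquad r^2=(s-t)^++\eta.$$

Then $w_t+w_{xx}/2=0$ for $y>0$, and $0\le w\le Ce^{-y/r}$.

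In the variables $(t,y)$, rescaled by $(r^2,r)$, the coefficients and the boundary data have bounded derivatives of every order on $[t,t+r^2/4]$. The interior and boundary Schauder estimates [12, Ch. IV] bound the derivatives of such a solution by its supremum and these data. Hence

$$|\partial_t^i\partial_x^jw|\le Cr^{-2i-j}e^{-|y|/r},\qquad 2i+j\le4. \tag{18}$$

Extend $w$ across the boundary by setting its value at $-y$ equal to $\sum_{i=1}^5c_iw(t,iy)$, in the variables $(t,y)$. Choose the $c_i$ so that four derivatives match. Then (18) persists, and $w_t+w_{xx}/2=O(r^{-4}y^2)$ for $y<0$.

The bound (18) also holds for $u$, with $s=1$ and $\eta=0$. This gives the first two parts of (4). Girsanov's theorem and the formula for a straight boundary show that $T$ has a bounded density. They also show that, from any point $(t,x)$, its density at $t'$ is at most $C/(t'-t)$.

*The basic identity.* Let $r_k$ and $e_k$ be the values of $r$ and $e^{-|y|/r}$ at $(k/n,M_k/\sqrt n)$. Evaluate $w+v_kw_{xx}/(2n)$ at the same point. The spatial steps are $\prec n^{-1/2}$, which is much smaller than $r_k$. Also $(M_k-b_k)^+\prec1$ for $k<\tau$. By Taylor's formula and (3), the conditional mean increment before $\tau$ is

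$$\frac{\kappa_{k+1}}{6n^{3/2}}\,w_{xxx}\Big(\frac kn,\frac{M_k}{\sqrt n}\Big),$$

with an error $\prec n^{-2}r_k^{-4}e_k$, apart from negligible terms.

Sum these increments up to $\tau\wedge\lceil ns\rceil$. Expand the terminal value about the boundary, using $M_\tau-b_\tau\prec1$. The result is

$$\begin{aligned}E\chi(\tau/n)=w(0,0)&+\frac1{6n^{3/2}}E\sum_{k<\tau}\kappa_{k+1}w_{xxx}\Big(\frac kn,\frac{M_k}{\sqrt n}\Big)\\&-\frac1{\sqrt n}E\Big[w_x\Big(\frac\tau n,b\big(\tfrac\tau n\big)\Big)(M_\tau-b_\tau)\Big]+\mathrm{Rem},\end{aligned} \tag{19}$$

where

$$\mathrm{Rem}\prec \frac1n+\frac1{n^2}\sum_{k\le ns}r_k^{-4}E[e_k;k<\tau]+\frac1nE[r_\tau^{-2};\tau\le ns].$$

*Proof of (6).* Using only $e_k\le1$, relation (19) gives $E\chi(\tau/n)-E\chi(T)\prec(n\eta)^{-1/2}$. Since $T$ has a bounded density, $\Delta\prec\eta+(n\eta)^{-1/2}$. Taking $\eta=n^{-1/3}$ proves (6). Together with (4), this also bounds $Eg_n(\tau/n)^{3/2}$.

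*Mass near the boundary.* Let $k\le3n/2$, and let $z\ge n^{-0.3}$ be small. By (5), a process within $z\sqrt n$ of the boundary crosses it in the next $Cnz^2$ steps with probability at least $1/2$. Therefore, up to a negligible term,

$$P[k<\tau,\ b_k-M_k\le z\sqrt n]\le C(z^2+\Delta).$$

For larger $z$ this is trivial. It follows that

$$E[e_k;k<\tau]\le C(r_k^2+\Delta). \tag{20}$$

The same argument applies to $B$, with $\Delta=0$. It shows that $J$ converges absolutely and that $E[u_x(t,B_t);T>t]\to0$ as $t\to1$. Thus $u_x(0,0)=Eg(T)$. Since $p(b+y)=u(0,-y)$, this proves the last part of (4).

*Proof of (7).* Take $\eta=n^{-0.6}$, and take $s=1$ or $s=1+\eta$. The two values of $E\chi(\tau/n)$ enclose $P[\tau\le n]$, and in both cases $w(0,0)=p(b)+O(\eta)$.

Group the indices $k$ by dyadic values $r\ge n^{-0.3}$ of $r_k$. A group has $O(nr^2)$ members. By (20) and Hölder's inequality, its contribution to the sum in (19) is at most

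$$Cn^{-1/2}r^{-1}(r^2+\Delta)^{0.99}.$$

Its contribution to the boundary term is $\prec n^{-1/2}r^{-1}(r^2+\Delta)$. Its contribution to Rem is $\prec n^{-1}r^{-2}(r^2+\Delta)$.

By (6), these bounds have three consequences. First, $\mathrm{Rem}=o(n^{-1/2})$. Second, the part of the boundary term with $\tau/n>1-n^{-c}$ is $o(n^{-1/2})$. Third, the part of the sum with $k>(1-\epsilon)n$ is at most $n^{-1/2}[C\epsilon^{0.49}+o(1)]$.

For $1-t\ge4\eta$, the function $w-u$ vanishes on the boundary and is $O(\eta r^{-2})$. So the Schauder estimates give $|\partial_x^j(w-u)|\le C\eta r^{-2-j}$. We may therefore replace $w$ by $u$ in the remaining parts of (19).

Finally, (3) implies that $n^{-1}\sum_{k\le nt}D_k^2\to t$, so the martingale invariance principle applies. With the hypothesis on $\kappa_k$, it shows that

$$\frac1nE\sum_{k<\tau\wedge(1-\epsilon)n}\kappa_{k+1}u_{xxx}\Big(\frac kn,\frac{M_k}{\sqrt n}\Big)\to\kappa E\int_0^{T\wedge(1-\epsilon)}u_{xxx}(t,B_t)\,dt.$$

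Letting $\epsilon\to0$ gives (7). □

### Proof of Lemma 4

Let $\ell=\lceil n^{1/100}\rceil$, and let $t_i=i/\ell$ for $0\le i\le2\ell$.

*Increments of $\zeta$.* Put $H(m)=\sum_{i\le m}1/i$. Define $\mathcal V(t)$ to be $\int_0^\infty H(Y_t(s))\,ds$ plus the sum over $j$ of the total variation on $[0,t]$ of $I_j(\cdot)/Y_\cdot(L_j)$. This process is non-decreasing and depends on the lifetimes only.

We first check that $\mathcal V(\infty)\prec1$. The integral is at most $H(N)\max_jL_j$. The sum is at most $2\sum1/Y^{(j)}$, where $Y^{(j)}$ is the size of the risk set when $j$ dies. Rank the patients alive at $s$ by the calendar times at which they reach $s$. Then $Y^{(j)}$ is at least the rank of $j$ at $s=L_j$. So, as a process in $s$, the last sum has jumps at most one and compensator at most $H(N)\max_jL_j$.

We claim that, for all $t<t'$ among the grid points and death times,

$$\zeta(t')-\zeta(t)\prec\sqrt{\mathcal V(t')-\mathcal V(t)}+1/n. \tag{21}$$

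Let $h_j(s)=\mathbf 1\{s\le c_j(t')\}\bar\varepsilon_{t'}(s)-\mathbf 1\{s\le c_j(t)\}\bar\varepsilon_t(s)$. Then

$$\zeta(t')-\zeta(t)=-\sum_j\Big[h_j(L_j)-\int_0^{L_j}h_j\,ds\Big].$$

For fixed $t$ and $t'$, this is the terminal value of a martingale in $s$. The sum of its optional and predictable quadratic variations is

$$\mathcal Q=\sum_j\Big[h_j(L_j)^2+\int_0^{L_j}h_j^2\,ds\Big].$$

Every square integrable martingale $\mathcal M$ that starts at zero satisfies [4]

$$P\big[\sup|\mathcal M|\ge x,\ [\mathcal M]+\langle\mathcal M\rangle\le y\big]\le2e^{-x^2/2y}. \tag{22}$$

Applying this for dyadic $y$ gives $\zeta(t')-\zeta(t)\prec\sqrt{\mathcal Q}+1/n$.

If $t$ or $t'$ is the death time of a given patient, condition on that patient's lifetime. The time is then fixed, and the other terms still form a martingale. The omitted terms, at most two, are $\prec\sqrt{\mathcal Q}$ by Schwarz's inequality.

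Given the lifetimes, there are only $O(N)$ different risk sets at the two times. Hoeffding's inequality gives

$$\bar\varepsilon_{t'}^{\,2}\prec\frac1{Y_{t'}},\qquad(\bar\varepsilon_{t'}-\bar\varepsilon_t)^2\prec\frac1{Y_t}-\frac1{Y_{t'}}$$

on non-empty risk sets. Since $(Y_{t'}-Y_t)/Y_{t'}\le H(Y_{t'})-H(Y_t)$, it follows that $\mathcal Q\prec\mathcal V(t')-\mathcal V(t)$. This proves (21), and taking $t=0$ proves (i).

*A smooth substitute for $\tau$.* Let $\chi$ now be a smooth non-decreasing function that is zero on $(-\infty,0]$ and one on $[1,\infty)$. Put

$$F_i(\mathbf x)=\chi\big(\ell(x_i-b(t_i))\big)\prod_{i'<i}\big[1-\chi\big(\ell(x_{i'}-b(t_{i'}))\big)\big],\qquad \mathbf M=\big(M(t_i)/\sqrt n\big)_i.$$

Given the data, choose an index $\iota=i$ with probability $F_i(\mathbf M)$, and put $\iota=\infty$ with the remaining probability.

The oscillation of $M/\sqrt n$ over a grid cell is $\prec\ell^{-1/2}$. So, up to $2/\ell$, both $t_\iota$ and $\tau/n$ lie between the scaled passage times of $M_k/\sqrt n$ over the boundaries $b\pm\ell^{-0.4}$. By Lemma 1,

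$$|t_\iota\wedge\tfrac32-(\tau/n)\wedge\tfrac32|\le2\ell^{-1/2} \tag{23}$$

except with probability $O(\ell^{-0.15})$. The same holds with $B$ and $T$ in place of $M/\sqrt n$ and $\tau/n$.

Given the lifetimes, $\mathbf M$ is a sum of independent vectors. Its covariances differ from $t_i\wedge t_{i'}$ by $\prec n^{-1/2}$. The derivatives of $F_i$ up to order three are $O(\ell^3)$. By Lindeberg's replacement argument, the conditional law of $\iota$ is therefore within $\prec\ell^7n^{-1/2}$, in total variation, of its Brownian counterpart.

Call $t_i$ *bad* if $\mathcal V$ increases by more than $\ell^{-1/4}$ within distance $4\ell^{-1/2}$ of it. The bad points depend on the lifetimes only. Their $2\ell^{-1/2}$-neighborhood has length $\prec\ell^{-1/4}$. Since $T$ has a bounded density, the probability that $t_\iota$ is bad and at most $5/4$ is $\prec\ell^{-0.15}$. Near a point that is not bad, (21) shows that the oscillation of $\zeta$ is $\prec\ell^{-1/8}$. With (23), this proves (ii).

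*Proof of (iii).* By the last paragraph, (4) and (6),

$$E[g_n(\tau/n)\zeta_\tau]-\sum_ig_n(t_i)E[F_i(\mathbf M)\zeta(t_i)]\prec n^{3c/2}\ell^{-1/8}.$$

This tends to zero for $c=10^{-4}$. It remains to bound the terms of the sum.

Fix $t=t_i$. When patient $j$ is in the risk set, $\bar\varepsilon_t=(\Sigma_j+\varepsilon_j)/(1+Y_j)$, where $\Sigma_j(s)$ and $Y_j(s)$ are the sum of the arms and the number of the other members. Let $\alpha_j$ and $\alpha_j'$ be the integrals of $\Sigma_j/(1+Y_j)$ and $1/(1+Y_j)$ over $[0,c_j(t)]$ against the compensated death process of patient $j$. Then

$$\zeta(t)=-\sum_j(\alpha_j+\varepsilon_j\alpha_j').$$

Neither $\alpha_j$ nor $\alpha_j'$ depends on $\varepsilon_j$, and $\alpha_j$ has mean zero given the other patients.

Expand $F_i(\mathbf M)$ in the contribution $\varepsilon_j(\mu_j(t_{i'}))_{i'}/\sqrt n$ of patient $j$. Against $\alpha_j$, the constant term has mean zero. So does the linear term, because it carries the factor $\varepsilon_j$. Against $\varepsilon_j\alpha_j'$, the constant term has mean zero. Hence

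$$E[F_i(\mathbf M)\zeta(t)]\prec\frac{\ell^4}{n}\sum_jE|\alpha_j|+\frac{\ell^2}{\sqrt n}\sum_jE|\alpha_j'|+\frac1n.$$

Now

$$\sum_jE|\alpha_j|\le2E\int_0^\infty\sqrt{Y_t(s)}\,ds=O(\sqrt n),\qquad\sum_jE|\alpha_j'|\le2E\max_jL_j=O(\log n).$$

The whole sum over $i$ is therefore $\prec\ell^5n^{(c-1)/2}$, which tends to zero. □
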